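# Sharp Thresholds for the Caron–Fox Test of Sparsity under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Caron–Fox test of sparsity reports the posterior probability that a model parameter $\sigma$ is positive. Naulet, Rousseau and Caron considered dense graphs whose mean log-degree is asymptotically at least $c_1$ times the logarithm of the total degree. They proved that the posterior probability of $\sigma>\epsilon$ vanishes for each fixed $\epsilon>0$. We determine how far $\epsilon$ can be lowered, using the multigraph likelihood and regular proper priors with a polynomial tail for the size parameter. For every sequence of multigraphs whose average degree diverges, at most polynomially in the number $N$ of nodes, the posterior probability of $\sigma>0$ equals $\Phi(Z)+o(1)$ for an explicit degree statistic $Z$. For simple graphs, it follows that the critical $\epsilon$ is an explicit multiple of $1/\log N$, and that $\epsilon=0$ is admissible if and only if $c_1>1/4$. Simple graphs of limiting edge density $1/4$ can be declared sparse, and denser ones cannot. We also exhibit sparse graphex processes that are declared dense. Finally, in the well-specified model of size $t$, we prove a lower bound for all tests at the scale $\sigma\asymp(t\log^3t)^{-1/2}$, and show that the Bayesian test attains it with the exact constant.

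## 1. Introduction

Sparsity is a property of a sequence of graphs, whereas the statistician usually observes a single graph. Caron and Fox [4] proposed to bridge this gap with a model. Their random multigraph has parameters $(\sigma,\tau,s)\in(-\infty,1)\times(0,\infty)^2$. As the size $s$ grows, it is dense if $\sigma<0$ and sparse if $\sigma\ge0$. The posterior probability of the second event serves as a test of sparsity.

Naulet, Rousseau and Caron [9] studied this posterior when the data need not come from the model. Let $\mathcal G_t$ have $N_t$ nodes, degrees $D_{t,i}$ and total degree $D_t^\star$. Their main assumption forces $D_t^\star\asymp N_t^{2/(1+\alpha_0)}$ for some $\alpha_0\in(0,1)$, and ties $\alpha_0$ to the degree distribution. Under it, the posterior of $\sigma$ concentrates at $\alpha_0$ and is asymptotically normal. For dense graphs, their Theorem 3 assumes a mild prior condition together with

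$$
\frac{D_t^\star}{N_t^{2-c}}\to\infty\ \text{ for all }c>0,\qquad \liminf_t\frac{\sum_i\log D_{t,i}}{N_t\log D_t^\star}\ge c_1>0, \tag{1}
$$

and concludes that

$$
\Pi(\sigma>\epsilon\mid\mathcal G_t)\to0\quad\text{for each fixed }\epsilon>0. \tag{2}
$$

This does not determine the sign of $\sigma$, so the outcome of the test remains open. Their rates in the well-specified model also require a fixed positive $\sigma$.

Related work concerns the value of the sparsity exponent. Estimators for graphex processes are studied in [5, 10]. For Ewens–Pitman partitions, likelihood inference on a discount parameter in $(0,1)$ is analysed in [2, 8]. The paper [8] derives a sparsity test for the Hollywood model, whose boundary is an interior point of that range. To our knowledge, the limiting outcome of the Caron–Fox test has not been characterized outside the power-law regime of [9].

We characterize it for arbitrary graphs whose average degree diverges at most polynomially in $N_t$, under the prior conditions of Assumption 2 below. To first order on the logarithmic scale, *the test compares the geometric mean of the degrees with the square root of their arithmetic mean* (Theorems 1 and 2). This has three consequences.

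- For simple graphs, we find the exact extent to which (2) can be strengthened. One may take $\epsilon=0$ if and only if $c_1>1/4$. A clique with one leaf attached to each node contains asymptotically a quarter of all possible edges, yet its posterior probability of sparsity tends to one (Theorem 3).
- In the well-specified model with unknown size, no test has nontrivial power against $\sigma=o((t\log^3t)^{-1/2})$. The Bayesian test attains the optimal local power (Theorem 4).
- For simple graphex processes whose number of nodes obeys a law of large numbers, the dividing line between the two verdicts lies at edge density $(\log N_t)^{-2+o(1)}$. Some sparse processes are therefore declared dense (Theorem 5).

As in [9], we use the multigraph likelihood, even when the observed graph is simple, and we use proper priors. We do not treat the likelihood with latent edge multiplicities or the improper priors that appear in the experiments of [4].

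Section 2 states the main results. Section 3 gives examples and shows that a gamma prior on $s$ can reverse the verdict. Section 4 deals with graphex processes, and Section 5 contains the proofs.

**Notations.** Graphs are finite and have no isolated nodes. A loop adds two to the degree, and simple graphs have no loops. We write $m_t=D_t^\star/N_t$ for the average degree and call $D_t^\star/N_t^2$ the edge density. The harmonic numbers are $H_j=\sum_{k=1}^j1/k$, with $H_0=0$, and $\Phi$ is the standard normal distribution function. A sequence is *declared sparse* if $\Pi(\sigma>0\mid\mathcal G_t)\to1$, and *declared dense* if this probability tends to $0$. For random graphs these limits are in probability.

## 2. Main results

In the model of [4], the node weights $(w_i)$ form a Poisson process on $(0,\infty)$ with intensity $s\,w^{-1-\sigma}e^{-\tau w}/\Gamma(1-\sigma)$. Given the weights, distinct nodes are joined by $\mathrm{Poisson}(2w_iw_j)$ edges and node $i$ carries $\mathrm{Poisson}(w_i^2)$ loops, all independently. Isolated nodes are discarded.

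Write $\mathbb P_\phi$ for the law of the unlabelled multigraph, where $\phi=(\sigma,\tau,s)$. Up to a factor depending only on the graph, the likelihood is [9, equation (3)]

$$
e^{L_t(\phi)}=s^{N_t}e^{\mathcal C_t(\sigma)}\int_{\mathbb R_+^2}e^{-(x+w)^2}\,\frac{x^{D_t^\star-\sigma N_t-1}e^{-\tau x}}{\Gamma(D_t^\star-\sigma N_t)}\,G_\phi(dw)\,dx. \tag{3}
$$

Here $\mathcal C_t(\sigma)=\sum_i\sum_{k=1}^{D_{t,i}-1}\log(k-\sigma)$, and $G_\phi$ is the law with Laplace transform

$$
\int e^{-uw}\,G_\phi(dw)=\exp\Big(-s\int_\tau^{\tau+u}v^{\sigma-1}dv\Big).
$$

**Assumption 1.** $N_t\to\infty$, $m_t\to\infty$ and $\log m_t=O(\log N_t)$.

For simple graphs this only says that $m_t\to\infty$.

**Assumption 2.** Under the prior, $\sigma,\tau,s$ are independent, with positive continuous probability densities $\pi_\sigma,\pi_\tau,\pi_s$. The last two are continuously differentiable and, for some $K_0$ and all $x>0$,

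$$
|x(\log\pi_\tau)'(x)|\le K_0(1+x),\qquad |x(\log\pi_s)'(x)|\le K_0 .
$$

This covers the prior suggested in [9], namely gamma laws for $1-\sigma$ and $\tau$ and a half-Student law for $s$.

We state the first results for deterministic graphs. By passing to almost surely convergent subsequences, they also apply to random graphs that satisfy the hypotheses in probability.

### 2.1. The posterior probability of sparsity

Let $\Lambda_t>0$ solve $(e^{\Lambda_t}-1)/\Lambda_t=m_t$, and define

$$
\bar H_t=\frac1{N_t}\sum_iH_{D_{t,i}-1},\qquad Z_t=\sqrt{12N_t}\,\Big(\frac12-\frac{\bar H_t}{\Lambda_t}\Big).
$$

**Theorem 1 (Posterior probability of sparsity).** *Under Assumptions 1 and 2,*

$$
\Pi(\sigma>0\mid\mathcal G_t)-\Phi(Z_t)\to0 .
$$

*If $Z_t$ is bounded, the posterior law of $\sigma\Lambda_t\sqrt{N_t/12}-Z_t$ converges to $\mathcal N(0,1)$ in total variation.*

No condition is placed on the shape of the degree distribution. To interpret $Z_t$, put

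$$
\gamma_t=\frac{\sum_i\log D_{t,i}}{N_t\log m_t}\in[0,1],
$$

so that the geometric mean of the degrees is $m_t^{\gamma_t}$. We have $0\le H_{j-1}-\log j\le1$ and $\Lambda_t=\log m_t+\log\log m_t+o(1)$. Hence

$$
\bar H_t/\Lambda_t=\gamma_t+o(1). \tag{4}
$$

The sequence is therefore declared sparse if $\limsup\gamma_t<1/2$, and dense if $\liminf\gamma_t>1/2$.

The same statistic locates $\sigma$ on the scale $1/\log m_t$. Let

$$
\eta(x)=\frac1x-\frac1{e^x-1},\qquad \eta(0)=\frac12 .
$$

This is the mean of the density proportional to $e^{-xu}$ on $[0,1]$, and $-\eta'(x)$ is its variance. Thus $\eta$ decreases strictly from $1$ to $0$, and $\eta'(0)=-1/12$. Denote its inverse by $\kappa$, with $\kappa(0)=+\infty$ and $\kappa(1)=-\infty$.

**Theorem 2 (Location of the posterior).** *Suppose that Assumptions 1 and 2 hold and that $\gamma_t\to\gamma\in[0,1]$. Then the posterior law of $\sigma\log m_t$ converges weakly on $[-\infty,\infty]$ to the point mass at $\kappa(\gamma)$.*

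Both theorems are proved in Section 5.3.

### 2.2. The dense regime

For simple graphs, condition (1) forces $c_1\le1/2$.

**Theorem 3 (Optimal form of (2)).** *Let Assumption 2 hold, and consider simple graphs with $N_t\to\infty$.*

1. *If (1) holds, then $\Pi(\sigma>x/\log N_t\mid\mathcal G_t)\to0$ for every real $x>\kappa(2c_1)$. In particular, the sequence is declared dense when $c_1>1/4$.*
2. *For each $c_1\in(0,1/2)$ there are connected graphs satisfying (1), with edge density tending to $4c_1^2$, such that $\Pi(\sigma>x/\log N_t\mid\mathcal G_t)\to1$ for every $x<\kappa(2c_1)$. These graphs are declared sparse when $c_1\le1/4$.*
3. *Every sequence with $\liminf D_t^\star/N_t^2>1/4$ is declared dense.*

Section 5.4 contains the proof. The examples in part 2 are consistent with (2). When $c_1\le1/4$, their posterior does approach zero, but it does so from the sparse side.

### 2.3. Well-specified case

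Fix $\tau_0>0$ and put $a_t=\sqrt{12/(t\log^3t)}$. A test is a function of the unlabelled multigraph with values in $[0,1]$.

**Theorem 4 (Lower bound and optimality).** *Let $h_t\to h\in\mathbb R$ and $\alpha\in(0,1)$.*

1. *Suppose $h\ge0$. Let $\varphi_t$ be tests, possibly depending on $t$ and $\tau_0$, such that*
$$
\limsup_t\ \sup_{|s-t|\le\sqrt t}\mathbb E_{(0,\tau_0,s)}\varphi_t\le\alpha. \tag{5}
$$
*Then*
$$
\limsup_t\mathbb E_{(h_ta_t,\tau_0,t)}\varphi_t\le\Phi\big(h+\Phi^{-1}(\alpha)\big).
$$
2. *Let Assumption 2 hold. Under $\mathbb P_{(h_ta_t,\tau_0,t)}$, the probability $\Pi(\sigma>0\mid\mathcal G_t)$ converges in law to $\Phi(h+X)$, where $X\sim\mathcal N(0,1)$. The test that rejects when this probability exceeds $1-\alpha$ satisfies (5) and attains the bound in part 1.*

The proof is in Section 5.5. Condition (5) asks for the level only at $\sigma=0$ and at sizes close to $t$. Any test of level $\alpha$ on the whole dense hypothesis $\{\sigma<0\}$ satisfies it, by continuity of the likelihood and Fatou's lemma. At $\sigma=0$, part 2 says that the posterior probability of sparsity is asymptotically uniform on $[0,1]$.

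## 3. Examples of graphs that mislead the test

Assumption 2 is in force in the first three examples.

**Cliques with leaves.** Fix $\gamma\in(0,1)$. Take a clique on $t$ nodes and attach $\lfloor t(1/\gamma-1)\rfloor$ leaves to it, as evenly as possible. Then

$$
N_t\sim t/\gamma,\qquad D_t^\star\sim t^2,\qquad \sum_i\log D_{t,i}\sim t\log t . \tag{6}
$$

The edge density tends to $\gamma^2$, and $\gamma_t\to\gamma$. These are the extremal graphs of Theorem 3.

**Graphs with comparable degrees.** If a proportion $1-o(1)$ of the nodes have degree at least $m_t/2$, then $\gamma_t\to1$. Regular graphs are thus declared dense as soon as their degree diverges, however slowly. By Chebyshev's inequality, the same is true of Erdős–Rényi graphs with diverging expected degree.

**Negligible perturbations.** Take any sequence satisfying Assumption 1 and attach two leaves to each node. This changes the number of edges by a factor $1+o(1)$. By Jensen's inequality the new graphs have $\limsup\gamma_t\le1/3$, so they are declared sparse.

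**Light-tailed priors.** The condition on $\pi_s$ cannot be dropped from Theorems 1 and 2.

**Proposition 1.** *Let $\pi_s$ be a gamma density, the rest of Assumption 2 being unchanged. Then every sequence satisfying Assumption 1 and $\log m_t=o(\sqrt{\log N_t})$ is declared sparse.*

This is proved in Section 5.7. Regular graphs of degree about $\log N_t$ thus receive opposite verdicts under a half-Student prior and under a gamma prior on $s$.

## 4. The case of graphex processes

Let $W:\mathbb R_+^2\to[0,1]$ be symmetric and measurable, with $\overline W=\int W\in(0,\infty)$, and put $\mu(x)=\int W(x,y)\,dy$. Let $(\vartheta_i,\theta_i)$ be a unit rate Poisson process on $\mathbb R_+^2$. The simple graphex process $\mathcal G_t$ joins distinct points with $\theta_i,\theta_j\le t$ independently with probability $W(\vartheta_i,\vartheta_j)$, and discards isolated points.

It is known that $D_t^\star/t^2\to\overline W$ almost surely [3]. We assume that

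$$
N_t/\mathbb EN_t\to1\quad\text{in probability}. \tag{7}
$$

Here is a sufficient condition. Suppose that $\mu$ is non-increasing and right-continuous, and that $\mu^{-1}(x)\sim x^{-\alpha_0}\ell_1(1/x)$ as $x\to0$, with $\alpha_0\in[0,1)$ and $\ell_1$ slowly varying. Suppose also that $\int W(x,z)W(y,z)\,dz\le C\mu(x)^a\mu(y)^a$ for some $a>\max(1/2,\alpha_0)$. Then $N_t\sim\Gamma(1-\alpha_0)t^{1+\alpha_0}\ell_1(t)$ almost surely and in mean; see [5] and [9, Theorem 5].

**Theorem 5 (Threshold for graphex processes).** *Suppose that Assumption 2 and (7) hold, and let $\delta>0$.*

1. *If the process is declared sparse, then $D_t^\star/N_t^2\le(\log N_t)^{-2+\delta}$ with probability tending to one.*
2. *If it is declared dense, then $D_t^\star/N_t^2\ge(\log N_t)^{-2-\delta}$ with probability tending to one.*
3. *Suppose that $(\log N_t)^{2\beta}D_t^\star/N_t^2$ tends in probability to a positive constant, for some $\beta\ge0$. Then $\gamma_t\to1/(1+\beta)$ in probability. The process is declared dense if $\beta<1$, and sparse if $\beta>1$.*

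Section 5.6 contains the proof.

If $\{\mu>0\}$ has finite measure $A$, then $N_t$ is bounded by a $\mathrm{Poisson}(At)$ variable and differs from it by $o(t)$ in mean. So (7) holds and part 3 applies with $\beta=0$. Every such dense process is declared dense.

Errors do occur in the other direction. For $\beta>0$, take

$$
W(x,y)=\exp(-x^{1/\beta}-y^{1/\beta}).
$$

The sufficient condition above holds with $\alpha_0=0$, $a=1$ and $\ell_1(t)=(\log t)^\beta$. The edge density is asymptotic to $\overline W(\log N_t)^{-2\beta}$, so the process is sparse. It is nevertheless declared dense for every $\beta\in(0,1)$.

## 5. Proofs

We drop the index $t$ from $N_t,m_t,\Lambda_t,\bar H_t,Z_t,L_t,\mathcal C_t$, and write $D=D_t^\star$ and $D_i=D_{t,i}$. Assumptions 1 and 2 are in force in Sections 5.1–5.3.

### 5.1. A factorization of the likelihood

The integral (3) is treated in [9] by a complex saddlepoint method. We use a real-variable version of that idea, with an exponential tilt that does not depend on $\phi$. Set

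$$
y=\sqrt{2D},\qquad z=\tau+y,\qquad \lambda=\log(z/\tau),\qquad q=1-e^{-\lambda}=y/z,
$$

$$
f(\sigma,\lambda)=\int_0^\lambda e^{-\sigma u}du,\qquad n=s\int_\tau^zv^{\sigma-1}dv=sz^\sigma f(\sigma,\lambda).
$$

Then $(\sigma,\lambda,n)\in(-\infty,1)\times(0,\infty)^2$ is a reparametrization of $\phi$. Define

$$
\ell(\sigma,\lambda)=\frac{\mathcal C(\sigma)}N+m\log q-\log f(\sigma,\lambda),\qquad M(\sigma,\lambda)=\frac{e^\lambda-1}{f(-\sigma,\lambda)} .
$$

Up to a constant, $\ell$ is the average log-likelihood of the degrees under Engen's extended negative binomial law [6], and $M$ is the mean of that law. The case $\sigma=0$ is Fisher's logarithmic series [7].

**Lemma 1.** *Up to an additive term depending only on the graph, $L=F+\log R$, where*

$$
F=N\Big\{\ell(\sigma,\lambda)+\log\frac nN-\frac nN+1\Big\},\qquad R=\mathbb E\,e^{-(T-y/2)^2}.
$$

*Here $T=T_1+T_2$, with $T_1$ gamma of shape $D-\sigma N$ and rate $z$, and $T_2\sim G_{(\sigma,z,s)}$ independent of $T_1$. Moreover,*

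$$
y\,(\mathbb ET-y/2)=q\sigma(n-N)+e^{-\lambda}(nM-D), \tag{8}
$$

$$
\operatorname{var}T_1=\frac{q^2(D-\sigma N)}{2D},\qquad \operatorname{var}T_2=\frac{q^2(1-\sigma)n}{2Df(\sigma,\lambda)}, \tag{9}
$$

$$
0\le-\log R\le(\mathbb ET-y/2)^2+\operatorname{var}T. \tag{10}
$$

*Proof.* Insert the identity $e^{-v^2}=e^{y^2/4}e^{-yv}e^{-(v-y/2)^2}$ in (3), with $v=x+w$. Comparing Laplace transforms gives $e^{-yw}G_\phi(dw)=e^{-n}G_{(\sigma,z,s)}(dw)$. Hence

$$
e^L=e^{y^2/4}(sz^\sigma)^Ne^{\mathcal C(\sigma)}z^{-D}e^{-n}R .
$$

Substituting $sz^\sigma=n/f(\sigma,\lambda)$ and $z=y/q$ yields the factorization.

The mean and variance of $T_2$ are $sz^{\sigma-1}$ and $(1-\sigma)sz^{\sigma-2}$. This gives (9), and also $y\,\mathbb ET=q\{D-\sigma N+n/f(\sigma,\lambda)\}$. Equation (8) then follows from $1/f(\sigma,\lambda)=\sigma+M/(e^\lambda-1)$. The upper bound in (10) is Jensen's inequality. ∎

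Put $\bar H(\sigma)=N^{-1}\sum_i\sum_{k=1}^{D_i-1}(k-\sigma)^{-1}$. This function is increasing, equals $\bar H$ at zero, and has derivative bounded by an absolute constant on $\sigma\le1/2$. Direct differentiation gives

$$
\partial_\sigma\ell=\lambda\,\eta(\sigma\lambda)-\bar H(\sigma),\qquad
\partial_\lambda\ell=\frac m{e^\lambda-1}-\frac1{f(-\sigma,\lambda)}=\frac{m-M}{e^\lambda-1}. \tag{11}
$$

In particular, $\ell$ is concave in $\sigma$.

The quantity $M(\sigma,\lambda)$ is the average of $e^{(1-\sigma)u}$ over $[0,\lambda]$ with weight $e^{\sigma u}$. As a function of $\lambda$, it has positive derivative and increases from $1$ to $\infty$. So $\ell(\sigma,\cdot)$ increases up to the unique solution $\lambda(\sigma)$ of $M=m$, and decreases afterwards. The function $\lambda(\sigma)$ is smooth, and $\lambda(0)=\Lambda$. We write

$$
\Psi(\sigma)=\ell(\sigma,\lambda(\sigma)),\qquad\text{so that}\qquad \max_{\lambda,n}F=N\Psi(\sigma).
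$$

Fix $K>0$ and consider the window $|\sigma|\le K/\Lambda$, $|\lambda-\Lambda|\le K+1$. Uniformly on it,

$$
\frac{M(\sigma,\lambda)}m=(1+o(1))\frac{e^{\lambda-\Lambda}}{\int_0^1e^{\sigma\Lambda u}du}.
$$

The denominator lies in $[e^{-K},e^K]$. Hence, for large $t$, the window contains $(\sigma,\lambda(\sigma))$ whenever $|\sigma|\le K/\Lambda$. Since $me^{-\Lambda}\sim1/\Lambda$, we also have, uniformly on the window,

$$
f(\pm\sigma,\lambda)\asymp\Lambda,\quad De^{-\lambda}\asymp\frac N\Lambda,\quad \tau\asymp\frac{\sqrt{N/m}}\Lambda,\quad \partial_\sigma\log M=O(\Lambda),\quad\partial_\lambda\log M=O(1). \tag{12}
$$

Differentiating (11) gives, with the same uniformity,

$$
\partial_\sigma^2\ell=\Lambda^2\{\eta'(\sigma\Lambda)+o(1)\},\qquad
\partial_\sigma\partial_\lambda\ell=O(1),\qquad
\partial_\lambda^2\ell=-(1+o(1))\frac{e^{\Lambda-\lambda}}\Lambda. \tag{13}
$$

### 5.2. Global and local estimates

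The next lemma controls $\Psi$ on its whole domain, including very negative values of $\sigma$.

**Lemma 2.** *Suppose that $\gamma_t\to\gamma\in[0,1]$.*

1. *Locally uniformly in $x$, we have $\Psi'(x/\Lambda)/\Lambda\to\eta(x)-\gamma$ and $\Psi''(x/\Lambda)/\Lambda^2\to\eta'(x)$.*
2. *Let $x$ be real. If $x>\kappa(\gamma)$, then eventually $\Psi'<0$ on $[x/\Lambda,1)$. If $x<\kappa(\gamma)$, then eventually $\Psi'>0$ on $(-\infty,x/\Lambda]$.*
3. *If $0<\gamma<1$, then eventually $\Psi$ increases up to a unique maximizer and decreases afterwards.*

*Proof.* At $\lambda=\lambda(\sigma)$ we have $\Psi'=\partial_\sigma\ell$ and $\Psi''=\partial_\sigma^2\ell-(\partial_\sigma\partial_\lambda\ell)^2/\partial_\lambda^2\ell$. Part 1 follows from (4), (11) and (13). Part 3 follows from parts 1 and 2, because $\eta'<0$. By part 1, it is enough to prove part 2 on $|\sigma|\ge K/\Lambda$, for a fixed $K$ that we may take as large as needed.

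Suppose that $x>\kappa(\gamma)$, so that $\gamma>0$. For $\sigma\ge K/\Lambda$ we have $\lambda\eta(\sigma\lambda)\le1/\sigma$. Thus $\Psi'(\sigma)\le\Lambda/K-\bar H$, which is eventually negative if $K>1/\gamma$.

Suppose now that $x<\kappa(\gamma)$, so that $\gamma<1$. Let $\sigma=-r<0$, $\lambda=\lambda(-r)$ and $p=1-e^{-r\lambda}$. The equation $M=m$ reads $\lambda=\log(1+pm/r)$, so $\lambda\ge p\log(1+m/r)$ by concavity. Since $\lambda\eta(-r\lambda)=\lambda/p-1/r$, we obtain

$$
\Psi'(-r)\ge\log\Big(1+\frac mr\Big)-\frac1r-\bar H(-r). \tag{14}
$$

Put $\delta=(1-\gamma)/2$. On $K/\Lambda\le r\le16/\delta$, the right side of (14) is at least $\Lambda(1-1/K-\gamma+o(1))$. This is eventually positive if $K>1/(1-\gamma)$.

It remains to treat $r>16/\delta$. We use the bound

$$
\sum_{k=0}^{j-1}\frac1{k+r}\le\log\Big(1+\frac jr\Big)+\frac1r-\frac1{r+j}.
$$

Let $v_i=(D_i-m)/(r+m)$, so that $\sum_iv_i=0$. Average the last display over $j=D_i$ and apply Jensen's inequality to its final term. Then (14) gives

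$$
\Psi'(-r)\ge\frac1N\sum_i\{v_i-\log(1+v_i)\}-\frac m{r(r+m)}.
$$

The proportion of nodes with $D_i>m/2$ is at most $\gamma_t\log m/\log(m/2)$. Eventually, therefore, at least $\delta N$ nodes have $D_i\le m/2$. The function $v-\log(1+v)$ is nonnegative, and is at least $v^2/2$ for $-1<v\le0$. Consequently

$$
\Psi'(-r)\ge\frac{m^2}{(r+m)^2}\Big(\frac\delta8-\frac1r-\frac1m\Big),
$$

which is positive once $m>16/\delta$. ∎

In the coordinates $(\sigma,\lambda,\log n)$, the prior has density

$$
\tilde\pi=\pi_\sigma(\sigma)\cdot\tau\pi_\tau(\tau)\cdot s\pi_s(s)/q .
$$

Indeed, the map to $(\sigma,\log\tau,\log s)$ is triangular, with $\tau=y/(e^\lambda-1)$ and $s=nz^{-\sigma}/f(\sigma,\lambda)$.

**Lemma 3.** *Let $\sigma_t=O(1/\Lambda)$. Uniformly over Borel sets $B$ of parameters,*

$$
\Pi(B\mid\mathcal G_t)\le\exp\Big\{\sup_BF-N\Psi(\sigma_t)+O(\sqrt N)\Big\}.
$$

*Proof.* Since $R\le1$, we have $\int_Be^FR\,d\Pi\le\exp(\sup_BF)$.

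To bound the normalizing constant from below, consider the cube of side $N^{-2}$ centred at $(\sigma_t,\lambda(\sigma_t),\log N)$. On this cube the gradient of $F$ is $O(N\Lambda)$, so $F=N\Psi(\sigma_t)+o(1)$. The right side of (8) vanishes at the centre. By (9) and (12), it follows that $\mathbb ET-y/2\to0$ and $\operatorname{var}T\to1/2$ on the cube. Then (10) gives $R\ge e^{-1}$ for large $t$.

On the cube, $|\log\tau|$ and $|\log s|$ are $O(\log N)$, and $\tau=O(\sqrt N)$. Integrating the bounds in Assumption 2 gives $\log\tilde\pi\ge-O(\sqrt N)$. Hence $\int e^FR\,d\Pi\ge\exp\{N\Psi(\sigma_t)-O(\sqrt N)\}$. ∎

For the local analysis, define $\xi\in\mathbb R^3$ by

$$
\sigma=\frac{\xi_1}\Lambda\sqrt{\frac{12}N},\qquad \lambda=\Lambda+\xi_2\sqrt{\frac\Lambda N},\qquad \log\frac nN=\frac{\xi_3}{\sqrt N}, \tag{15}
$$

and let $U=\{|\xi|\le N^{1/3}\}$. We regard $F$, $R$ and $\tilde\pi$ as functions of $\xi$. In particular, $F(0)=N\Psi(0)$.

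**Lemma 4.** *There is $\varepsilon_t\to0$ such that, for all $\xi\in U$,*

$$
\big|F(\xi)-F(0)-Z\xi_1+\tfrac12|\xi|^2\big|\le\varepsilon_t|\xi|^2, \tag{16}
$$

$$
\big|\log R(\xi)+\tfrac12\log2\big|+\Big|\log\frac{\tilde\pi(\xi)}{\tilde\pi(0)}\Big|\le\varepsilon_t(1+|\xi|^2). \tag{17}
$$

*Proof.* Because $\Lambda=O(\log N)$, the quantities $\sigma\Lambda$, $\lambda-\Lambda$ and $\log(n/N)$ tend to zero uniformly on $U$. By (11), $\nabla F(0)=(Z,0,0)$. By (13), the diagonal entries of the Hessian of $F$ are $-1+o(1)$ on $U$. Its $(1,2)$ entry is $O(\Lambda^{-1/2})$, and its $(1,3)$ and $(2,3)$ entries vanish. Taylor's formula gives (16).

By (12), $|nM/D-1|\lesssim|\xi|\sqrt{\Lambda/N}$ on $U$. Both terms on the right of (8) are thus $O(|\xi|\sqrt N)$, and

$$
|\mathbb ET-y/2|\lesssim|\xi|/\sqrt m .
$$

By (9), $\operatorname{var}T_1\to1/2$ and $\operatorname{var}T_2\to0$. The shape of $T_1$ diverges, so $T-\mathbb ET$ converges in law to $\mathcal N(0,1/2)$, uniformly on $U$. It follows that $R\to2^{-1/2}$ uniformly on $U\cap\{|\xi|\le m^{1/4}\}$. On the rest of $U$, (10) gives

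$$
\big|\log R+\tfrac12\log2\big|\lesssim1+|\xi|^2/m=o(|\xi|^2).
$$

Finally, on $U$ we have

$$
|\log s(\xi)-\log s(0)|\lesssim\frac{|\xi|\log N}{\sqrt N}=o(1),\qquad|\log\tau(\xi)-\log\tau(0)|\lesssim|\xi|\sqrt{\Lambda/N}.
$$

With Assumption 2 and the estimate of $\tau$ in (12), this gives $|\log(\tilde\pi(\xi)/\tilde\pi(0))|\le o(1)+O(|\xi|/\sqrt m)$. Hence (17) holds. ∎

### 5.3. Proof of Theorems 1 and 2

*Theorem 2.* Let $x>\kappa(\gamma)$ be real, and pick $x'\in(\kappa(\gamma),x)$. By Lemma 2, the supremum of $F$ over $\{\sigma\ge x/\Lambda\}$ is eventually $N\Psi(x/\Lambda)$, and

$$
\Psi(x/\Lambda)-\Psi(x'/\Lambda)\to\int_{x'}^x(\eta(u)-\gamma)\,du<0 .
$$

Lemma 3 with $\sigma_t=x'/\Lambda$ gives $\Pi(\sigma\Lambda\ge x\mid\mathcal G_t)\to0$. The argument for $x<\kappa(\gamma)$ is symmetric. Since $\Lambda\sim\log m$, the theorem follows. ∎

*Theorem 1.* It suffices to argue along subsequences. We may thus assume that $\gamma_t\to\gamma$ and $Z\to\zeta\in[-\infty,\infty]$.

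If $\gamma\ne1/2$, then (4) shows that $\zeta$ is infinite and has the sign of $\kappa(\gamma)$. Theorem 2 then gives the result. So assume that $\gamma=1/2$. By Lemma 2, $\Psi$ is eventually unimodal. Passing to a further subsequence, we are in one of two cases.

*Case 1: $|Z|\ge N^{3/10}$.* Suppose that $Z>0$, the other sign being symmetric. Then $\Psi'(0)=\Lambda/2-\bar H>0$, so $\sup_{\sigma\le0}F=F(0)$. Let $\sigma_t$ correspond to $\xi=(N^{3/10},0,0)$. By (16),

$$
N\Psi(\sigma_t)\ge F(\xi)\ge F(0)+N^{3/5}/3 .
$$

Lemma 3 gives $\Pi(\sigma\le0\mid\mathcal G_t)\to0$, as required.

*Case 2: $|Z|<N^{3/10}$.* Let $E=\{F>F(0)-N^{2/3}/4\}$, a subset of the whole parameter space. By (16), $E$ does not meet the boundary of $U$ for large $t$.

The set $E$ is connected. Indeed, from any of its points we can move $n$ to $N$, and then $\lambda$ to $\lambda(\sigma)$, without decreasing $F$. The intersection of $E$ with the curve $\{n=N,\ \lambda=\lambda(\sigma)\}$ is connected because $\Psi$ is unimodal.

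As $0\in E$, it follows that $E\subset U$. Lemma 3 with $\sigma_t=0$ now gives $\Pi(U^c\mid\mathcal G_t)\to0$. On $U$, Lemma 4 shows that the posterior density of $\xi$ is proportional to

$$
\exp\{Z\xi_1-\tfrac12|\xi|^2+e_t(\xi)\},\qquad |e_t(\xi)|\le2\varepsilon_t(1+|\xi|^2).
$$

If $\zeta$ is finite, dominated convergence shows that the posterior law of $\xi$ tends to $\mathcal N((\zeta,0,0),I_3)$ in total variation. Since $\xi_1=\sigma\Lambda\sqrt{N/12}$, both assertions follow.

If $\zeta=+\infty$, the integral of the displayed function over $U\cap\{\xi_1\le0\}$ stays bounded, while its integral over $[1,2]^3$ diverges. Hence $\Pi(\sigma>0\mid\mathcal G_t)\to1$. The case $\zeta=-\infty$ is symmetric. ∎

### 5.4. Proof of Theorem 3

For simple graphs, (1) implies $\log m\sim\log N\sim\frac12\log D$. Thus Assumption 1 holds and $\liminf\gamma_t\ge2c_1$. Since $\kappa$ is decreasing, part 1 follows by applying Theorem 2 along subsequences on which $\gamma_t$ converges. When $c_1>1/4$ we have $\kappa(2c_1)<0$, so $x=0$ is allowed.

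For part 2, take the cliques with leaves of Section 3, with $\gamma=2c_1$. By (6), they satisfy (1), their edge density tends to $4c_1^2$, and $\gamma_t\to2c_1$. Theorem 2 gives every assertion except the verdict at $c_1=1/4$.

When $c_1=1/4$, there are $t$ nodes of degree $t$ and $t$ nodes of degree one. Then $\bar H=\frac12\log t+O(1)$ and $\Lambda=\log t+\log\log t+O(1)$. Therefore

$$
Z\sim\sqrt{6t}\;\frac{\log\log t}{\log t}\to\infty,
$$

and Theorem 1 shows that the graphs are declared sparse.

For part 3, let $p_tN$ be the number of nodes of degree greater than $N/\log N$. Counting separately the edges between such nodes and all other edges gives

$$
D\le p_t^2N^2+2N^2/\log N.
$$

Hence $\liminf p_t>1/2$. Since $\log m\sim\log N$, we have $\gamma_t\ge p_t-o(1)$, and Theorem 1 applies. ∎

### 5.5. Proof of Theorem 4

**The degrees under $\mathbb P_{(0,\tau_0,t)}$.** We use the classical Poisson embedding of the Ewens partition; see [1] for background.

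The total weight $w_\star$ is gamma with shape $t$ and rate $\tau_0$. Given the weights, $D/2$ is $\mathrm{Poisson}(w_\star^2)$, and the $D$ endpoints are drawn independently with probabilities $w_i/w_\star$. Give each node a Poisson clock of rate $w_i$, the clocks and $D$ being conditionally independent. Let $Y$ be the time of the $D$-th ring. We may take the degrees to be the numbers of rings up to time $Y$.

We have

$$
w_\star=\frac t{\tau_0}\big(1+O_p(t^{-1/2})\big),\qquad D=2w_\star^2\big(1+O_p(t^{-1})\big),\qquad Y=\frac D{w_\star}\big(1+O_p(t^{-1})\big).
$$

With $u_0=2t/\tau_0$, this gives

$$
Y=u_0\big(1+O_p(t^{-1/2})\big),\qquad y=u_0\big(1+O_p(t^{-1/2})\big). \tag{18}
$$

At a deterministic time $u$, the numbers of nodes with $j\ge1$ rings are independent Poisson variables with means $tq_u^j/j$, where $q_u=u/(u+\tau_0)$. Let $N(u)$ count the nodes that have rung. Let $S(u)$ be the sum of $H_{j-1}$ over these nodes, where $j$ is the number of rings. Both processes are nondecreasing. With $l_u=\log(1+u/\tau_0)$,

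$$
\mathbb EN(u)=tl_u,\qquad \mathbb ES(u)=t\sum_{j\ge1}H_{j-1}\frac{q_u^j}j=\frac{tl_u^2}2 .
$$

Write $l=l_{u_0}=\log t+O(1)$. For fixed $A$, the expected increments of these processes between the times $u_0(1\pm At^{-1/2})$ are $O(\sqrt t)$ and $O(l\sqrt t)$ respectively. Monotonicity, Markov's inequality and (18) give

$$
N=N(u_0)+O_p(\sqrt t),\qquad N\bar H=S(u_0)+O_p(l\sqrt t). \tag{19}
$$

The joint cumulant of $(N(u_0),S(u_0))$ of order $(i,k)$, with $i+k\ge1$, is

$$
t\sum_{j\ge1}H_{j-1}^k\frac{q_{u_0}^j}j\sim\frac{t\,l^{k+1}}{k+1}.
$$

After division of the two variables by $\sqrt{tl}$ and $\sqrt{tl^3}$, all cumulants of order at least three tend to zero. The errors in (19) are negligible on these scales. Therefore

$$
(X_1,X_2):=\Big(\frac{N-tl}{\sqrt{tl}},\ \frac{N\bar H-tl^2/2}{\sqrt{tl^3}}\Big)\Rightarrow\mathcal N\left(0,\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix}\right). \tag{20}
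$$

Since $u_0^2/2=t(e^l-1)$, equations (18) and (20) imply $m=\frac{e^l-1}{l}(1+O_p(t^{-1/2}))$. The derivative of $\log\{(e^x-1)/x\}$ is at least $1/2$ for $x>0$, so

$$
\Lambda=l+O_p(t^{-1/2}). \tag{21}
$$

In particular, $l/\Lambda=1+o_p((tl)^{-1/2})$. It follows that

$$
Z=\sqrt{12}\,(X_1/2-X_2)+o_p(1)\Rightarrow\mathcal N(0,1), \tag{22}
$$

because $\frac14-\frac12+\frac13=\frac1{12}$. These estimates also show that Assumption 1 holds in probability.

**The least favourable pair.** Let

$$
\phi_1=(h_ta_t,\tau_0,t),\qquad\phi_0=(0,\tau_0,t'),\qquad t'=t\exp(\tfrac12h_ta_t\log t).
$$

Then $t'-t=o(\sqrt t)$. We work under $\mathbb P_{\phi_0}$, where (18)–(22) hold with $t'$ in place of $t$, and compute the coordinates (15) of the two points.

Both points have $\lambda=\log(1+y/\tau_0)$. By (18) and (21), they have the same $\xi_2$, which is $O_p(1)$. At $\phi_0$ we have $\xi_1=0$ and $n=t'\lambda$, so $\xi_3=O_p(1)$ by (18) and (20). At $\phi_1$ we have $\xi_1=h+o_p(1)$ and $n=t\tau_0^\sigma\int_0^\lambda e^{\sigma u}du$, with $\sigma=h_ta_t$. Hence

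$$
\log\frac{n(\phi_1)}{n(\phi_0)}=\sigma\Big(\log\tau_0+\frac{\lambda-\log t}2\Big)+O_p(\sigma^2\lambda^2)=O_p(a_t)=o_p(N^{-1/2}).
$$

The two values of $\xi_3$ thus differ by $o_p(1)$. Lemma 1 and the estimates of $F$ and $R$ in Lemma 4, which do not involve the prior, give

$$
L(\phi_1)-L(\phi_0)=hZ-\tfrac12h^2+o_p(1). \tag{23}
$$

**Conclusion.** By (22), (23) and Le Cam's first and third lemmas [11, Chapter 6], the two sequences of laws are mutually contiguous, and $Z\Rightarrow\mathcal N(h,1)$ under $\mathbb P_{\phi_1}$.

A test satisfying (5) has asymptotic level at most $\alpha$ at $\phi_0$. For $h>0$, the Neyman–Pearson lemma and (23) bound its limiting power by that of the test $\{Z>\Phi^{-1}(1-\alpha)\}$. That power is $\Phi(h+\Phi^{-1}(\alpha))$. For $h=0$, (23) shows that the total variation distance between the two laws vanishes. This proves part 1.

By contiguity, Theorem 1 applies under $\mathbb P_{\phi_1}$. It gives the limit law and the limiting power in part 2. The Bayesian test does not depend on $t$, and its rejection probability under $\mathbb P_{(0,\tau_0,s)}$ tends to $\alpha$ as $s\to\infty$. It therefore satisfies (5). ∎

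### 5.6. Proof of Theorem 5

Put

$$
V(t)=\int_0^\infty(1-e^{-t\mu(x)})\,dx,\qquad I(t)=\int_0^tV(u)\,\frac{du}u .
$$

The Mecke formula gives $\mathbb EN_t=tV(t)$. The function $V$ is continuous and increasing, with $V(t)\le t\overline W$. By dominated convergence, $V(t)=o(t)$. From (7) we get, in probability,

$$
m_t\sim\frac{\overline Wt}{V(t)}\to\infty,\qquad \frac{D_t^\star}{N_t^2}\sim\frac{\overline W}{V(t)^2},\qquad\log N_t\asymp\log t. \tag{24}
$$

So Assumption 1 holds in probability.

**A law of large numbers for $\gamma_t$.** Given the unlabelled graph $\mathcal G_t$, the labels $\theta_i$ are independent and uniform on $[0,t]$. Thus, for $p\in(0,1)$,

$$
\mathbb E[N_{pt}\mid\mathcal G_t]=p\sum_i\{1-(1-p)^{D_i}\}.
$$

This consequence of the sampling property of [12] is also the basis of the estimator in [10]. Since $H_j=\int_0^1\{1-(1-p)^j\}\,dp/p$, we obtain

$$
S_t:=\sum_iH_{D_i}=\int_0^1\mathbb E[N_{pt}\mid\mathcal G_t]\,\frac{dp}{p^2},\qquad \mathbb ES_t=tI(t).
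$$

Let $e(u)=\mathbb E|N_u/\mathbb EN_u-1|$. Then $e\le2$, and $e(u)\to0$ by (7) and Scheffé's lemma. As $I(t)\to\infty$,

$$
\mathbb E|S_t-tI(t)|\le t\int_0^te(u)V(u)\,\frac{du}u=o(tI(t)).
$$

Now use $H_j=\log j+O(1)$, the bound $\gamma_t\le1$, and (24). This yields

$$
\gamma_t=g(t)+o_p(1),\qquad g(t)=\frac{I(t)}{V(t)\log(t/V(t))}. \tag{25}
$$

We shall integrate the identity

$$
\frac{d\log I}{d\log t}=\frac{V(t)}{I(t)}=\frac1{g(t)\log(t/V(t))}. \tag{26}
$$

**Part 1.** If the process is declared sparse, Theorem 1 and (25) force $\limsup g\le1/2$. Since $V(t)\ge V(1)>0$ for $t\ge1$, equation (26) gives $V/I\ge(2-o(1))/\log t$. Integration gives $I\ge(\log t)^{2-o(1)}$, and then $V\ge(\log t)^{1-o(1)}$. The claim follows from (24).

**Part 2.** If the process is declared dense, then $\liminf g\ge1/2$. By (26), $V/I\to0$. Hence $\log I=o(\log t)$, and eventually $V\le I$. It follows that $\log(t/V)\sim\log t$. Using (26) again gives $V/I\le(2+o(1))/\log t$. Therefore $I\le(\log t)^{2+o(1)}$ and $V\le(\log t)^{1+o(1)}$, and (24) concludes.

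**Part 3.** By (24), the hypothesis gives $V\asymp(\log t)^\beta$. Hence $\log N_t\sim\log t$ in probability, and so $V\sim c(\log t)^\beta$ for some $c>0$. Then $I\sim c(\log t)^{1+\beta}/(1+\beta)$, and $g\to1/(1+\beta)$. Apply (25) and Theorem 1. ∎

### 5.7. Proof of Proposition 1

Let $2b$ be the rate of the gamma density. By hypothesis, $\Lambda^2=o(\log N)$.

**The normalizing constant.** Choose $\omega_t\to\infty$ with $\omega_t\Lambda^2=o(\log N)$, and put $\sigma_t=\omega_t/\log N$. By (11), $\Psi'=O(\Lambda)$ on $[0,\sigma_t]$, so $\Psi(\sigma_t)=\Psi(0)+o(1/\Lambda)$.

Consider the cube used in the proof of Lemma 3. Since $z\ge\sqrt N$, on this cube

$$
s=\frac{nz^{-\sigma}}{f(\sigma,\lambda)}=O\Big(\frac{Ne^{-\omega_t/2}}\Lambda\Big)=o(N/\Lambda).
$$

The gamma density contributes only an extra factor $e^{-2bs}$ to that proof. Consequently

$$
\int e^FR\,d\Pi\ge\exp\{N\Psi(0)-o(N/\Lambda)\}. \tag{27}
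$$

**The region $\sigma\le0$.** As $e^{bs}\pi_s(s)$ is integrable,

$$
\int_{\sigma\le0}e^FR\,d\Pi\lesssim\sup_{\sigma\le0}e^{F-bs}.
$$

Write $\sigma=-r$, with $r\ge0$. Then $n=s\int_\tau^zv^{-r-1}dv\le s\lambda\tau^{-r}$. Use this to bound $s$ from below, maximize over $n$, and apply the concavity of $\ell$ in $\sigma$. The result is

$$
\frac{F-bs}N\le\ell(0,\lambda)+r\Big(\bar H-\frac\lambda2\Big)-\log\Big(1+\frac{b\tau^r}\lambda\Big). \tag{28}
$$

If $\lambda\ge3\Lambda$, then eventually $\bar H\le\lambda/2$. The right side of (28) is then at most $\ell(0,3\Lambda)=\Psi(0)-\log3+o(1)$.

If $\lambda\le3\Lambda$, then eventually $\tau\ge\sqrt Ne^{-3\Lambda}\ge N^{1/4}$. By convexity in $r$,

$$
\log\Big(1+\frac{b\tau^r}\lambda\Big)\ge\log\Big(1+\frac{bN^{r/4}}{3\Lambda}\Big)\ge\log\Big(1+\frac b{3\Lambda}\Big)+\frac{br\log N}{4(3\Lambda+b)} .
$$

The last term is eventually at least $r\bar H$, because $\bar H=O(\Lambda)$ and $\Lambda^2=o(\log N)$.

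In both cases the right side of (28) is at most $\Psi(0)-b/(4\Lambda)$ for large $t$. Together with (27), this gives

$$
\Pi(\sigma\le0\mid\mathcal G_t)\le\exp\{-(b/4-o(1))N/\Lambda\}\to0. \qquad ∎
$$
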